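\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pol}{\mathcal{V}(\Sigma)}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathrm{M}}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\posi}{posi}

\title{Priors for exchangeable choice functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

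\begin{abstract}
We prove that every coherent choice function for an infinite exchangeable sequence with finitely many categories has a prior: from each option set it chooses some option that is optimal for that prior. Coherence is meant in the weak sense of Van Camp et al., which involves no Archimedean or convexity axiom and no underlying binary preferences. The priors form a compact set, which is identified by the choices among mixtures. The proof rests on a selection theorem for arbitrary ordered vector spaces. That theorem also determines the maximal coherent choice functions, and these need not be binary. With three or more categories, choices conditional on null events can disagree with every limit of priors. We show that this is ruled out by requiring the model to extend into the past. For convex choice functions that are coherent in the stronger sense of De Bock and De Cooman, this requirement is equivalent to a representation of all conditional choices, up to ties, by limits of priors.
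\end{abstract}

\noindent\textbf{Keywords:} Choice functions; exchangeability; de Finetti's theorem; maximal models; updating.

\section{Introduction}

This paper asks whether a subject whose choices are coherent and exchangeable acts as if the observations were independent and identically distributed (iid), with a prior on their unknown law. We start from the work of \citet{VC17}, who showed that such choices can be represented by a choice function on the polynomials on a simplex. Their result supplies the parameter in the theorem of \citet{dF37}, but no distribution for it. For lower previsions this second step is known \citep{dCQM09}. For choice functions it meets two obstacles.

The first is that choice need not reduce to pairwise comparison. \citet{SSK10} obtain sets of probabilities from a convexity axiom and an Archimedean axiom. \citet{VCMQ18} drop both, and it is their notion of coherence that is used by \citet{VC17}. Later, \citet{DB18,DB19} recovered a representation by sets of desirable gambles, by strengthening coherence. For the original notion it has, as far as we know, not been settled whether a coherent choice function agrees with any probability at all, or what the maximal models are. We settle both questions. A probability always exists. But it cannot be found by way of desirability, because some coherent choice functions agree with no coherent set of desirable gambles.

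The second obstacle is that a choice function also describes behaviour conditional on events of probability zero. The behaviour of exchangeability under updating was raised as a topic for further work by \citet{VC17}. We look at whether updated choices are still those of an iid model with a prior, or at least with a limit of priors. With three or more categories they need not be. De Finetti's theorem requires that the sequence can be extended into the future. We find that its conditional version also requires an extension into the past: whatever the evidence about earlier observations, the model must be obtainable by updating some exchangeable model with that evidence.

Sec.~\ref{sec:prelim} fixes the terminology. In Sec.~\ref{sec:orders} we prove a selection theorem and an extension theorem on arbitrary ordered vector spaces, and describe the maximal choice functions. We turn to exchangeable sequences with finitely many categories in Sec.~\ref{sec:priors}, where we obtain the representation by priors (Theorem~\ref{thm:priors}). Sec.~\ref{sec:updating} treats conditional choice (Theorem~\ref{thm:past} and Corollary~\ref{cor:conditional}). The proofs are collected in the Appendix.

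\section{Choice functions, desirability and exchangeability}\label{sec:prelim}

Let $\V$ be a real vector space of \emph{options}. It is ordered by a convex cone $\V_{\succ0}$ that does not contain $0$, and $u\prec v$ means that $v-u\in\V_{\succ0}$. An \emph{option set} is a non-empty finite subset of $\V$. We write $\conv$ and $\posi$ for the convex and the positive hull. A \emph{choice function} $C$ assigns a subset $C(O)$ to each option set $O$, and the other options in $O$ are \emph{rejected}. It is \emph{coherent} if, for all option sets $O,O'$, all $u,v\in\V$ and all real $\lambda>0$:
\begin{enumerate}[noitemsep,leftmargin=3.5em]
\item[C$_1$.] $C(O)\neq\emptyset$;
\item[C$_2$.] if $u\prec v$ then $C(\{u,v\})=\{v\}$;
\item[C$_3$a.] if $O\subseteq O'$ then $C(O')\cap O\subseteq C(O)$;
\item[C$_3$b.] if $C(O')\subseteq O\subseteq O'$ then $C(O)\subseteq C(O')$;
\item[C$_4$a.] $C(\lambda O)=\lambda C(O)$;
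\item[C$_4$b.] $C(O+u)=C(O)+u$.
\end{enumerate}
These are the axioms of \citet{VC17}, in an equivalent form. We call $C$ \emph{convex} if $O\subseteq O'\subseteq\conv(O)$ implies $C(O)\subseteq C(O')$. We say that $C'$ \emph{dominates} $C$ if $C'(O)\subseteq C(O)$ for all $O$. A coherent choice function is \emph{maximal} if no other coherent one dominates it.

An \emph{additive cone} is a set $D\subseteq\V\setminus\{0\}$ that includes $\V_{\succ0}$ and is closed under addition and under multiplication by positive rationals. If it is closed under multiplication by all positive reals, it is a \emph{coherent set of desirable options}. A family $\D$ of additive cones is \emph{invariant} if $\lambda D\in\D$ for all $D\in\D$ and all real $\lambda>0$. For a non-empty invariant family, let
\begin{equation}\label{eq:CD}
C_\D(O):=\{u\in O:(O-u)\cap D=\emptyset\text{ for some }D\in\D\}.
\end{equation}
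This choice function is coherent. Indeed, each $D$ defines a translation invariant strict partial order that extends $\prec$, and choosing its undominated options satisfies every axiom except possibly C$_4$a. These axioms are preserved by unions, and invariance gives C$_4$a.

We call $C$ \emph{binary} if $C=C_{\{D\}}$ for a coherent set of desirable options $D$, and \emph{strongly coherent} if $C=C_\D$ for a non-empty family $\D$ of such sets. By Theorem~9 of \citet{DB19}, strong coherence is their notion of coherence. By their Theorem~19, if $C$ is strongly coherent and convex, then $\D$ can be chosen such that, for all $D\in\D$ and all option sets $O$,
\begin{equation}\label{eq:mixing}
O\cap D=\emptyset\ \Rightarrow\ \posi(O)\cap D=\emptyset.
\end{equation}

Now consider variables $X_1,X_2,\dots$ with values in a \emph{finite} set $\X$ of at least two categories. Gambles and events will always depend on finitely many variables. Let $\Sigma$ be the simplex of mass functions $\theta$ on $\X$, and $\pol$ the space of polynomial functions on $\Sigma$. The iid expectation of a gamble $f$ on $\X^n$ is the polynomial
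\[
\M(f)(\theta):=\sum_{x\in\X^n}f(x)\theta^{T(x)},
\]
where $T(x)$ is the count vector of $x$. The map $\M$ is onto $\pol$. We order $\pol$ by the positive hull of the monomials, which is the image under $\M$ of the non-zero non-negative gambles. So a non-zero homogeneous polynomial $p$ satisfies $p\succ0$ if and only if $(\sum_z\theta_z)^Np$ has non-negative coefficients for some $N$.

The Countable Representation Theorem of \citet{VC17} states that the coherent exchangeable choice functions on gambles are the maps
\[
O\mapsto\{f\in O:\M(f)\in C(\M(O))\},
\]
where $C$ is a uniquely determined coherent choice function on $\pol$. We identify the two, and call $C$ itself a \emph{coherent exchangeable choice function}. Convexity, strong coherence and maximality will refer to the choice function on $\pol$.

\section{Additive orders}\label{sec:orders}

In this section $\V$ is arbitrary.

\subsection{A selection theorem}

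\begin{definition}
An \emph{additive order} is an additive cone $D$ that contains $u$ or $-u$ for every $u\neq0$. It ranks $v$ above $u$ when $v-u\in D$, and $\max_DO$ is the highest option in $O$. We call $D$ a \emph{selection} of $C$ if $\max_DO\in C(O)$ for every option set $O$. The set of all selections of $C$ is denoted by $\Sel(C)$.
\end{definition}

The additive orders form a closed, hence compact, subset of $\{0,1\}^\V$. The sets $\{D:F\subseteq D\}$, with $F$ finite, are a base for its topology. Our basic tool is the following alternative.

\begin{proposition}\label{prop:trap}
Consider any family $\mathcal A$ of non-empty finite subsets of $\V\setminus\{0\}$ that contains $\{u\}$ for all $u\succ0$. Then exactly one of the following holds:
\begin{enumerate}[label=\upshape(\roman*),noitemsep]
\item some additive order meets every $A\in\mathcal A$;
\item there is an option set $W$ such that for each $w\in W$ there is an $A\in\mathcal A$ with $w+A\subseteq W$.
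\end{enumerate}
\end{proposition}

The point is that $W$ is finite, so that a choice function applies to it. We construct it from the lattice points of a large zonotope. The idea of confining a walk by answering each outward direction with a suitable move goes back to \citet{Bl56}, and a related alternative for games on integer vectors is due to \citet{JLS15}.

\begin{theorem}[Selection]\label{thm:selection}
Every choice function that satisfies {\upshape C$_1$, C$_2$, C$_3$a} and {\upshape C$_4$b} has a selection.
\end{theorem}

It is classical that choice functions satisfying C$_1$, C$_3$a and C$_3$b on a finite set decompose into total orders \citep{AM81}. Those orders need not inherit any symmetry of the choice function. Theorem~\ref{thm:selection} provides one that is translation invariant, and this is what will give us a probability.

\subsection{Maximal choice functions}

For coherent $C$, the set $\Sel(C)$ is non-empty, closed and invariant. We call a set of additive orders \emph{minimal} if it has these three properties and none of its proper subsets does.

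\begin{theorem}[Maximal Models]\label{thm:maximal}
\leavevmode
\begin{enumerate}[label=\upshape(\roman*),noitemsep]
\item The map $\D\mapsto C_\D$ is a bijection from the minimal sets of additive orders to the maximal coherent choice functions, with inverse $\Sel$. Every coherent choice function is dominated by a maximal one.
\item For minimal $\D$, the choice function $C_\D$ is binary if and only if $\D$ is a singleton.
\item Consider any $u\neq0$ such that neither $u\succ0$ nor $-u\succ0$. Then some maximal coherent choice function rejects $0$ both from $\{0,u,\sqrt2u\}$ and from $\{0,-u,-\sqrt2u\}$. No binary choice function dominates it.
\item Every convex coherent choice function is dominated by a binary one.
\end{enumerate}
\end{theorem}

The example in (iii) orders the line $\R u$ by means of the conjugation $\sqrt2\mapsto-\sqrt2$. It already occurs for gambles on two outcomes and, with $u=\theta_1-\theta_2$, for exchangeable coin tosses. It shows that additive orders cannot be replaced by vector orders in Theorem~\ref{thm:selection}. By contrast, the maximal elements among the strongly coherent choice functions are all binary \citep{DB18}.

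\subsection{An extension theorem}

We will also need to enlarge the option space without changing any existing choice.

\begin{theorem}[Extension]\label{thm:extension}
Consider any linear subspace $\U$ of $\V$, with the inherited ordering. Every coherent choice function on $\U$ is the restriction of a coherent choice function on $\V$.
\end{theorem}

For instance, take for $\U$ the polynomials of degree at most $n$. We find that a coherent exchangeable choice function for $n$ variables is the marginal of one for an infinite sequence if and only if it rejects $0$ from $\{0,f\}$ whenever $\M(f)\succ0$ in $\pol$. The corresponding problem for sets of desirable gambles was studied by \citet{dCQ12}.

\section{Priors}\label{sec:priors}

From now on $\V=\pol$. A \emph{prior} is a Borel probability measure $\mu$ on $\Sigma$, and the set of priors has the weak topology. We write $E_\mu(p):=\int p\,\mathrm d\mu$, and call $p\in O$ \emph{$\mu$-optimal} if it maximises $E_\mu$ on $O$.

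\subsection{The previsions of an additive order}

For an additive order $D$, a gamble $f$ and a non-empty event $A$, let
\[
P_D(f|A):=\sup\{t\in\R:\M(\I_A(f-t))\in D\}.
\]
Although $D$ may fail to respect irrational scalars, these prices do respect them.

\begin{proposition}\label{prop:prevision}
The functional $P_D(\cdot|A)$ is real-linear, $P_D(1|A)=1$, and
\begin{equation}\label{eq:sandwich}
P_D(f|A)>0\ \Rightarrow\ \M(\I_Af)\in D\ \Rightarrow\ P_D(f|A)\geq0.
\end{equation}
There is a unique prior $\mu_D$ such that $P_D(f|\X^{\mathbb N})=E_{\mu_D}(\M(f))$ for all $f$. The map $D\mapsto\mu_D$ is continuous and onto the set of priors, and $\mu_{\lambda D}=\mu_D$ for all $\lambda>0$.
\end{proposition}

\subsection{A representation theorem}

We say that $\mu$ is a \emph{prior for $C$} if $C(O)$ contains a $\mu$-optimal option of $O$ for every option set $O$. We collect these priors in $\Pi(C)$.

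\begin{theorem}[Representation by Priors]\label{thm:priors}
Consider any coherent exchangeable choice function $C$. Then $\Pi(C)$ is non-empty and compact. It is the only compact set $\Pi$ of priors such that, for all option sets $O$ and all $p\in O$, the following are equivalent:
\begin{enumerate}[label=\upshape(\alph*),noitemsep]
\item $p$ is $\mu$-optimal in $O$ for some $\mu\in\Pi$;
\item $p+\varepsilon\in C(O'\cup\{p+\varepsilon\})$ for all real $\varepsilon>0$ and all option sets $O'\subseteq\conv(O)$.
\end{enumerate}
If $C$ is maximal then $\Pi(C)$ is a singleton. Finally, every non-empty compact set of priors equals $\Pi(C)$ for some coherent exchangeable $C$.
\end{theorem}

So the options that survive a comparison with all mixtures, after an arbitrarily small bonus, are precisely the E-admissible ones for $\Pi(C)$. Under convexity the mixtures can be left out, and $\Pi(C)$ determines $C$ up to ties.

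\begin{corollary}\label{cor:convex}
Consider any convex coherent exchangeable choice function $C$, any option set $O$ and any $p\in O$. If $p$ is the only $\mu$-optimal option for some $\mu\in\Pi(C)$, then $p\in C(O)$. If $p\in C(O)$, then $p$ is $\mu$-optimal for some $\mu\in\Pi(C)$.
\end{corollary}

Up to ties, this is a representation of the kind found by \citet{SSK10}. It needs neither their Archimedean axiom nor strong coherence.

\section{Updating}\label{sec:updating}

Conditional on a non-empty event $A$, the choice from a finite set of gambles $O$ is
\[
C(O|A):=\{f\in O:\I_Af\in C(\I_AO)\}.
\]
A prior that gives $A$ probability zero tells us nothing about this choice, so we have to allow for limits.

\subsection{Limits of priors}

\begin{definition}
A map $(f,A)\mapsto P(f|A)$, defined for all gambles $f$ and non-empty events $A$, is a \emph{limit of priors} if there is a single sequence of priors $\mu_j$, concentrated on the interior of $\Sigma$, such that
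\[
P(f|A)=\lim_{j\to\infty}\frac{E_{\mu_j}(\M(\I_Af))}{E_{\mu_j}(\M(\I_A))}\quad\text{for all $f$ and $A$.}
\]
A gamble $f\neq0$ is \emph{uniformly favourable} if there is an $\varepsilon>0$ such that $\M(f)\geq\varepsilon\M(|f|)$ everywhere on $\Sigma$.
\end{definition}

If $f$ is uniformly favourable and $A:=\{f\neq0\}$, then every limit of priors satisfies
\begin{equation}\label{eq:favourable}
P(f|A)\geq\varepsilon\min_A|f|>0.
\end{equation}
Coherence and exchangeability do not force a subject to accept such a gamble.

\begin{example}\label{ex:three}
Let $\X\supseteq\{1,2,3\}$, and let $A$ be the event that $X_1$ and $X_2$ both lie in $\{1,2\}$. On $A$, let $f$ pay $1$ if $X_1=X_2$ and $-\frac12$ otherwise. Outside $A$, let $f$ be zero. Then
\[
h:=\M(f)=\theta_1^2-\theta_1\theta_2+\theta_2^2\geq\tfrac14(\theta_1+\theta_2)^2,
\]
so $f$ is uniformly favourable and $P(f|A)\geq\frac14$ for every limit of priors. But $h\not\succ0$, because $\theta_1\theta_2\theta_3^N$ has coefficient $-1$ in $(\sum_z\theta_z)^Nh$. Hence $D_h:=\posi(\V_{\succ0}\cup\{-h\})$ is a coherent set of desirable options. Its binary choice function has $C(\{0,f\}|A)=\{0\}$.
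\end{example}

The polynomial $h$ is a standard example in the study of P\'olya's theorem with zeros \citep[see][]{CPR11}. That $\succ$ differs from point-wise positivity is also well known in the theory of exchangeable desirability \citep{dCQ12,dCDBD15}. We look for a behavioural condition that closes this gap as far as conditional prices are concerned.

\subsection{Extending a sequence into the past}

Suppose the subject learns that $(X_1,\dots,X_r)$ lies in a non-empty set $E\subseteq\X^r$, with likelihood $s_E:=\M(\I_E)$. A gamble $f$ on the remaining variables, called off unless $E$ occurs, has polynomial $s_E\M(f)$. The updated model for the remaining variables is therefore
\[
(C\rfloor E)(O):=\{p\in O:s_Ep\in C(s_EO)\}.
\]
It is again coherent, since multiplication by $s_E$ is linear, injective and order preserving.

\begin{definition}
A coherent exchangeable choice function $C$ \emph{has a past} if, for every $r\geq1$ and every non-empty $E\subseteq\X^r$, there is a coherent exchangeable choice function $C'$ such that $C=C'\rfloor E$.
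\end{definition}

This condition mentions neither independence nor probability. Its force comes from incomplete observations. When $E$ is a singleton, $s_E$ is a monomial, so $s_Ep\succ0$ if and only if $p\succ0$, and Theorem~\ref{thm:extension} always provides a suitable $C'$.

On the other hand, $(\theta_1+\theta_2)h=\theta_1^3+\theta_2^3\succ0$. So every coherent exchangeable subject who has learnt that an earlier observation was $1$ or $2$ accepts the gamble in Example~\ref{ex:three}. This is an instance of a general fact.

\begin{proposition}\label{prop:H}
Let $\mathcal H$ be the set of all $p\in\pol$ such that $s_Ep\succ0$ for some non-empty event $E$.
\begin{enumerate}[label=\upshape(\roman*),noitemsep]
\item $\mathcal H=\{\M(f):f\text{ is uniformly favourable}\}$.
\item For an additive order $D$, the map $P_D$ is a limit of priors if and only if $\mathcal H\subseteq D$.
\end{enumerate}
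\end{proposition}

Part (i) is a version of a theorem of \citet{Ha85} on polynomials with positive multiples. We include a proof, since we need the multiplier to be the likelihood of an event.

\subsection{A representation theorem for conditional choice}

\begin{theorem}[Conditional Representation]\label{thm:past}
Consider any coherent exchangeable choice function $C$ and the following statements:
\begin{enumerate}[label=\upshape(\roman*),noitemsep]
\item $C$ has a past;
\item $C(\{0,f\})=\{f\}$ for every uniformly favourable gamble $f$;
\item $P_D$ is a limit of priors for every selection $D$ of $C$.
\end{enumerate}
Then {\upshape(i)} and {\upshape(ii)} are equivalent, and they imply {\upshape(iii)}. In that case there is a limit of priors $P$ such that $C(O|A)$ contains a maximiser of $P(\cdot|A)$ on $O$, for all $O$ and all non-empty $A$. If $C$ is maximal or strongly coherent, then all three statements are equivalent.
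\end{theorem}

For the convex models of \citet{DB19}, this gives a characterisation that covers all conditional choices at once.

\begin{corollary}\label{cor:conditional}
A convex, strongly coherent and exchangeable choice function $C$ has a past if and only if there is a non-empty set $\mathcal P$ of limits of priors such that, for all $O$, all $f\in O$ and all non-empty events $A$:
\begin{enumerate}[label=\upshape(\alph*),noitemsep]
\item if $f$ is the only maximiser of $P(\cdot|A)$ on $O$ for some $P\in\mathcal P$, then $f\in C(O|A)$;
\item if $f\in C(O|A)$, then $f$ maximises $P(\cdot|A)$ on $O$ for some $P\in\mathcal P$.
\end{enumerate}
\end{corollary}

The last result shows that Example~\ref{ex:three} needs three categories, and that the extra assumption in the last sentence of Theorem~\ref{thm:past} cannot be dropped.

\begin{proposition}\label{prop:sharp}
If $|\X|=2$, then every coherent exchangeable choice function has a past. If $|\X|\geq3$, then some coherent exchangeable choice function satisfies statement {\upshape(iii)} of Theorem~\ref{thm:past} but has no past.
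\end{proposition}

\section{Conclusion}

For finitely many categories, the weak coherence axioms and exchangeability are enough to produce a unique compact set of priors. The reason is that every coherent choice function admits a translation invariant total order as a selection. Such orders, rather than maximal sets of desirable gambles, are what the maximal models are made of. To explain conditional choices by limits of priors, we needed one more property, which is automatic only for two categories: the sequence must extend into the past.

Our proof of Proposition~\ref{prop:H} depends on the finiteness of $\X$. We leave open what should replace it for infinitely many categories.

\appendix
\section{Proofs}

Call $T\subseteq\V\setminus\{0\}$ \emph{total} if it is closed under addition and contains $u$ or $-u$ for each $u\neq0$. A total set is closed under positive rational multiples, so it is an additive order as soon as it includes $\V_{\succ0}$. The following lemma is standard.

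\begin{lemma}\label{lem:zorn}
Every $S\subseteq\V\setminus\{0\}$ that is closed under addition is included in a total set. Every additive cone is the intersection of the additive orders that include it.
\end{lemma}

\begin{proof}
By Zorn's Lemma, there is a maximal $T$ with $S\subseteq T\subseteq\V\setminus\{0\}$ that is closed under addition. Suppose that $u\neq0$ and $\pm u\notin T$. By maximality, $t+mu=0=t'-m'u$ for some $t,t'\in T$ and positive integers $m,m'$. Then $0=m't+mt'\in T$, a contradiction. If $S$ is an additive cone and $0\neq u\notin S$, then no finite sum of elements of $S\cup\{-u\}$ is zero. So some additive order includes $S$ and omits $u$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:trap}]
If $D$ is as in (i), then the condition in (ii) fails at $w=\max_DW$. So the statements exclude each other.

Assume that (i) fails. The total sets form a non-empty compact subset of $\{0,1\}^\V$, and meeting a given finite set is a closed condition. Hence there are $A_1,\dots,A_m\in\mathcal A$ such that no total set meets all of them. Their union $F$ generates a finitely generated torsion-free group, which we identify with $\Z^d\subseteq\R^d$. This identification preserves addition only, and $d$ may exceed the dimension of the real span of $F$ in $\V$.

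Let $\varphi$ be a linear functional on $\R^d$ without zeros on $F$. By Lemma~\ref{lem:zorn}, $\{z\in\Z^d:\varphi(z)>0\}$ is included in a total set, and that set misses some $A_i$. Therefore
\begin{equation}\label{eq:negative}
\varphi<0\text{ on }A_i\text{ for some }i.
\end{equation}

Consider the polytope
\[
Z:=\Big\{\sum_{u\in F}t_uu:|t_u|\leq1\Big\}=\{z\in\R^d:\varphi_j(z)\leq c_j\text{ for all }j\in J\},
\]
where $J$ is finite and the $\varphi_j$ are linear. Call $J'\subseteq J$ \emph{tight} if some $z\in Z$ has $\varphi_j(z)=c_j$ for all $j\in J'$. By compactness there is an $\eta>0$ such that, for each non-tight $J'$ and each $z\in Z$, some $j\in J'$ has $c_j-\varphi_j(z)\geq\eta$. Choose $L>0$ with $|\varphi_j(u)|\leq L$ for all $j\in J$ and $u\in F$. Let $\rho:=L/\eta$ and $W:=\rho Z\cap\Z^d$. This set is finite and contains $0$.

Fix $w\in W$ and let $J_w:=\{j:\rho c_j-\varphi_j(w)<L\}$. Taking $z=w/\rho$ shows that $J_w$ is tight. The corresponding face of $Z$ contains a vertex $z_0$, which is the only maximiser on $Z$ of some linear functional $\varphi$. Uniqueness implies that $\varphi$ has no zero on $F$, and that $z_0=\sum_{u\in F}\operatorname{sign}(\varphi(u))u$.

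Take $i$ as in~\eqref{eq:negative} and any $u\in A_i$. The coefficient of $u$ in $z_0$ is $-1$, so $z_0+u\in Z$, and therefore $\varphi_j(u)\leq0$ for all $j\in J_w$. For $j\notin J_w$ we have $\varphi_j(u)\leq L\leq\rho c_j-\varphi_j(w)$. In both cases $\varphi_j(w+u)\leq\rho c_j$. Hence $w+A_i\subseteq W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Let $K_C$ consist of the finite sets $A\subseteq\V\setminus\{0\}$ such that $0\notin C(A\cup\{0\})$. They are non-empty by C$_1$, and $\{u\}\in K_C$ for $u\succ0$ by C$_2$. By C$_4$b, an additive order is a selection if and only if it meets every $A\in K_C$.

If there is no selection, take $W$ as in Prop.~\ref{prop:trap}(ii) for $\mathcal A=K_C$. By C$_4$b, each $w\in W$ is rejected from a subset $\{w\}\cup(w+A)$ of $W$. By C$_3$a it is rejected from $W$. This contradicts C$_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
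For coherent $C$, the description by $K_C$ shows that $\Sel(C)$ is closed, and C$_4$a shows that it is invariant. Also, $C_\D$ dominates $C$ whenever $\D\subseteq\Sel(C)$.

Next, $\Sel(C_\D)=\D$ for every non-empty closed invariant set $\D$ of additive orders. The inclusion $\supseteq$ is clear. Conversely, let $D\in\Sel(C_\D)$ and let $F\subseteq D$ be finite. Then $0=\max_D(\{0\}\cup-F)$ is chosen by $C_\D$, so $F\subseteq D'$ for some $D'\in\D$. Hence $D$ lies in the closure of $\D$.

(i) By compactness and Zorn's Lemma, $\Sel(C)$ includes a minimal set $\D$. Then $C_\D$ dominates $C$, and equals $C$ if $C$ is maximal. Conversely, let $\D$ be minimal and let a coherent $C'$ dominate $C_\D$. Then $\Sel(C')\subseteq\D$ is closed and invariant, and it is non-empty by Theorem~\ref{thm:selection}. So $\Sel(C')=\D$, whence $C_\D$ dominates $C'$. Thus $C_\D$ is maximal.

(ii) If $\D=\{D\}$, then invariance makes $D$ a coherent set of desirable options. If $\D$ has two different elements, then one contains some $u$ and the other contains $-u$. Then $C_\D$ chooses $0$ from $\{0,u\}$ and from $\{0,-u\}$, but not from $\{-u,0,u\}$. So it is not binary.

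(iii) Choose a totally ordered basis of $\R$ over $\mathbb Q(\sqrt2)$. For real $t\neq0$, let $a+b\sqrt2$, with $a,b\in\mathbb Q$, be its last non-zero coordinate. Let $N$ consist of those $t$ for which $a-b\sqrt2>0$. Then $N$ is closed under addition. For each $t\neq0$ it contains exactly one of $t$ and $-t$, and exactly one of $t$ and $\sqrt2t$.

The set $(\V_{\succ0}+\R u)\cup Nu$ is closed under addition, and it omits $0$ by the assumption on $u$. Extend it to an additive order $D$. Every $\lambda D$ meets both $\{u,\sqrt2u\}$ and $\{-u,-\sqrt2u\}$. So the choice function~\eqref{eq:CD} of the family $\{\lambda D:\lambda>0\}$ makes the two rejections, and so does any maximal one that dominates it. A coherent set of desirable options that meets both pairs would contain $u$ and $-u$, which is impossible.

(iv) Let $C$ be convex and coherent. Consider $A\in K_C$ and $A':=\{\lambda_uu:u\in A\}$, with all $\lambda_u>0$, and let $\lambda:=\min_u\lambda_u$. By C$_4$a and C$_3$a, $0$ is rejected from $\lambda A\cup A'\cup\{0\}$. This set lies in $\conv(A'\cup\{0\})$, so $A'\in K_C$ by convexity.

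Take a selection $D$. Then $D^\circ:=\bigcap_{\lambda>0}\lambda D$ is a coherent set of desirable options. If it missed some $A\in K_C$, we could choose the $\lambda_u$ such that $D$ misses $A'$, a contradiction. So $C_{\{D^\circ\}}$ dominates $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
Let $C$ be coherent on $\U$. For an option set $W\subseteq\V$, define
\[
C_0(W):=\{w\in W:0\in C((W-w)\cap\U)\text{ and no }v\in W\text{ has }w\prec v\}.
\]
Then $C_0$ satisfies C$_3$a, C$_4$a and C$_4$b, and it agrees with $C$ on option sets in $\U$.

\emph{Claim.} If $W$ meets $\U$, there is an option set $W_0$ with $W\cap\U\subseteq W_0\subseteq\U$ and the following property: for each $x\in C(W_0)$ there is a $w\in C_0(W)$ such that $w=x$ or $w\notin\U$.

To prove this, call $0=b_0\prec b_1\prec\dots\prec b_j$, with $j\geq0$, a \emph{path} if its increments lie in $W-W$, and the cosets $b_i+\U$ are all different and all meet $W$. There are finitely many paths. Let $W_0$ consist of those elements of $\U$ that can be written as $w-b_j$, with $w\in W$ and $b_j$ the end of a path.

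Take $x\in C(W_0)$ and write $x=w-b_j$ with $j$ as large as possible. We have $x+((W-w)\cap\U)\subseteq W_0$, so $0\in C((W-w)\cap\U)$ by C$_3$a and C$_4$b. Suppose that $w\prec v$ for some $v\in W$, and let $b:=b_j+v-w=v-x$. If $b+\U$ differs from all $b_i+\U$, then appending $b$ gives a longer path with $x=v-b$, a contradiction. Otherwise $b-b_i\in\U$ for some $i\leq j$. Then $v-b_i=x+(b-b_i)$ lies in $W_0$ and $x\prec v-b_i$, contradicting C$_2$ and C$_3$a. So $w\in C_0(W)$. If $w\in\U$ then $b_j\in\U$, so $j=0$ and $w=x$. This proves the claim.

After a translation, the claim shows that $C_0(W)$ is never empty. Call an option set $W$ a \emph{cover} of $O$ if $C_0(W)\subseteq O\subseteq W$. The set $O$ covers itself. If $W$ and $W'$ cover $O$, then C$_3$a gives first $C_0(W\cup W')\subseteq O$, and then $C_0(W\cup W')\subseteq C_0(W)\cap C_0(W')$. As $O$ is finite, there is a smallest set among the $C_0(W)$ with $W$ a cover of $O$. We call it $C'(O)$.

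Axioms C$_1$, C$_2$, C$_4$a and C$_4$b for $C'$ are immediate. For C$_3$a, let $O\subseteq O'$ and let $W$ cover $O$. Then $W\cup O'$ covers $O'$, so
\[
C'(O')\cap O\subseteq C_0(W\cup O')\cap W\subseteq C_0(W).
\]
For C$_3$b, let $C'(O')\subseteq O\subseteq O'$. A cover $W$ of $O'$ with $C_0(W)=C'(O')$ also covers $O$, so $C'(O)\subseteq C'(O')$.

Finally, let $O\subseteq\U$. Then $C'(O)\subseteq C_0(O)=C(O)$. If $W$ covers $O$, the claim gives $C(W_0)\subseteq C_0(W)\subseteq O\subseteq W_0$. Axiom C$_3$b for $C$ then yields $C(O)\subseteq C(W_0)\subseteq C_0(W)$. Hence $C'(O)=C(O)$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:prevision}]
Since $D$ includes $\V_{\succ0}$, we have $\min_Af\leq P_D(f|A)\leq\max_Af$. Since $D$ is also total,
\begin{equation}\label{eq:cut}
\M(\I_A(f-t))\in D\text{ for }t<P_D(f|A),\qquad\M(\I_A(t-f))\in D\text{ for }t>P_D(f|A).
\end{equation}
Adding such relations shows that $P_D(\cdot|A)$ is additive. The map $\lambda\mapsto P_D(\lambda f|A)$ is then additive and bounded on $[0,1]$, and therefore linear. Eq.~\eqref{eq:sandwich} follows from~\eqref{eq:cut} and the definition.

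The functional $P_D(\cdot|\X^{\mathbb N})$ is linear, positive, normalised and permutation invariant. So de Finetti's classical theorem gives a unique $\mu_D$. By~\eqref{eq:cut}, the conditions $P_D(f|A)>t$ and $P_D(f|A)<t$ are open in $D$. As the polynomials are uniformly dense in the continuous functions on $\Sigma$, the map $D\mapsto\mu_D$ is continuous. Moreover, $P_{\lambda D}(f|A)=\lambda P_D(f/\lambda|A)=P_D(f|A)$.

Given a prior $\mu$, Lemma~\ref{lem:zorn} extends $\{p:E_\mu(p)>0\}\cup\V_{\succ0}$ to an additive order $D$, and then $\mu_D=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priors}]
Let $\Pi_0:=\{\mu_D:D\in\Sel(C)\}$. It is non-empty and compact by Theorem~\ref{thm:selection} and Prop.~\ref{prop:prevision}. By~\eqref{eq:sandwich}, $\max_DO$ is $\mu_D$-optimal, so $\Pi_0\subseteq\Pi(C)$. The set $\Pi(C)$ is closed by its definition, and hence compact.

If $p$ is $\mu$-optimal in $O$, then $p+\varepsilon$ is the only $\mu$-optimal option in $O'\cup\{p+\varepsilon\}$. So (a) for $\Pi(C)$ implies (b).

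We show next that (b) implies (a) for $\Pi_0$. Assume that (a) fails for $\Pi_0$. By C$_4$b we may take $p=0$. By compactness there is a constant $\delta>0$, with $\delta\notin O$, such that $\max_{q\in O}E_\mu(q)>\delta$ for all $\mu\in\Pi_0$. So every selection contains $q-\delta$ for some $q\in O$. Hence no additive order meets all sets in $K_C\cup\{\{\delta-q\}:q\in O\}$, and Prop.~\ref{prop:trap} provides an option set $W$ for this family. If $w\in C(W)$, no $A\in K_C$ has $w+A\subseteq W$, so $w+\delta-q\in W$ for some $q\in O$. In other words,
\begin{equation}\label{eq:drift}
C(W)\subseteq W+(O-\delta).
\end{equation}

Choose a constant $R$ with $-R\prec w\prec R$ for all $w\in W$, and an integer $n>2R/\delta$. Let $O_0:=\{0\}$, $O_{j+1}:=O_j+(O-\delta)$ and $U:=\bigcup_{j=0}^n(W+O_j)$. Take $x\in C(U)$ and write $x=w+c$ with $w\in W$, $c\in O_j$ and $j\leq n$ as large as possible. Since $W+c\subseteq U$, Axioms C$_3$a and C$_4$b give $w\in C(W)$. By~\eqref{eq:drift}, $x\in W+O_{j+1}$, so $j=n$. Thus $C(U)\subseteq W+O_n$.

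Let $S:=O_n+R$ and $U':=U\cup S\cup\{-R\}$. Each element of $W+O_n$ lies strictly below an element of $S$, and $-R$ lies strictly below the elements of $W$. By C$_2$ and C$_3$a, all of $U\cup\{-R\}$ is therefore rejected from $U'$. By C$_3$b, $-R$ is rejected from $S\cup\{-R\}$. The map $v\mapsto(v+n\delta-R)/n$ sends $S$ into $\conv(O)$, and it sends $-R$ to $\varepsilon:=\delta-2R/n>0$. By C$_4$a and C$_4$b, (b) fails.

So (a) and (b) are equivalent both for $\Pi_0$ and for $\Pi(C)$. Suppose that they are equivalent for compact sets $\Pi_1$ and $\Pi_2$, and that $\mu\in\Pi_1\setminus\Pi_2$. There are polynomials $p_1,\dots,p_r$ and a $\delta>0$ such that every $\nu\in\Pi_2$ has $|E_\nu(p_i)-E_\mu(p_i)|>\delta$ for some $i$. In the option set
\[
\{0\}\cup\{\pm(p_i-E_\mu(p_i))-\delta:1\leq i\leq r\},
\]
the option $0$ is $\mu$-optimal, but it is not $\nu$-optimal for any $\nu\in\Pi_2$. This contradiction proves uniqueness. In particular, $\Pi(C)=\Pi_0$.

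If $C$ is maximal and $\mu\in\Pi_0$, then $\{D\in\Sel(C):\mu_D=\mu\}$ is non-empty, closed and invariant. It equals $\Sel(C)$ by minimality, so $\Pi(C)=\{\mu\}$. Finally, for a non-empty compact set $\Pi$ of priors, $\D:=\{D:\mu_D\in\Pi\}$ is non-empty, closed and invariant. Then $\Sel(C_\D)=\D$, and $\Pi(C_\D)=\Pi$ because $D\mapsto\mu_D$ is onto.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
The first statement follows from the definition of $\Pi(C)$. For the second, let $p\in C(O)$, $O'\subseteq\conv(O)$ and $\varepsilon>0$. By convexity, $p\in C(O\cup O')$. The option $p$ is rejected from $O\cup O'\cup\{p+\varepsilon\}$. If $p+\varepsilon$ were rejected from this set too, C$_3$b would give $p\notin C(O\cup O')$. So $p+\varepsilon$ is chosen from it, and by C$_3$a also from $O'\cup\{p+\varepsilon\}$. Now apply Theorem~\ref{thm:priors}.
\end{proof}

For non-empty $A\subseteq\X^n$, let $\Delta_A$ be the simplex of mass functions on $A$. Let $Y_A\subseteq\Delta_A$ be the closure of the set of iid conditionals $(\theta^{T(x)}/s_A(\theta))_{x\in A}$, with $\theta$ in the interior of $\Sigma$. A \emph{relation} is a polynomial $y^a-y^{a'}$, where $a,a'\in\Z_{\geq0}^A$ satisfy $\sum_xa_xT(x)=\sum_xa'_xT(x)$. Relations are homogeneous, and they vanish under the substitution $y_x=\theta^{T(x)}$. The next lemma is known \citep{GMS06}.

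\begin{lemma}\label{lem:toric}
If all relations vanish at $y\in\Delta_A$, then $y\in Y_A$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $y$. Consider $c\in\Z^A$ with $\sum_xc_xT(x)=0$ and $c\geq0$ outside $S$. Its positive and negative parts satisfy $y^{c^+}=y^{c^-}>0$. So $c$ vanishes outside $S$, and $\sum_{x\in S}c_x\log y_x=0$. The same holds for real $c$, since a rational polyhedral cone is generated by integer vectors.

By Farkas' Lemma, there is a $\psi\in\R^\X$ with $\psi\cdot T(x)=0$ on $S$ and $\psi\cdot T(x)<0$ on $A\setminus S$. By linear algebra, there is a $\chi\in\R^\X$ with $\chi\cdot T(x)=\log y_x$ on $S$. Take $\theta_z$ proportional to $\exp(\chi_z+t\psi_z)$. The corresponding conditionals converge to $y$ as $t\to\infty$.
\end{proof}

We also use the theorem of \citet{Po28}: if a homogeneous polynomial $G(y)$ is positive on the whole simplex, then all coefficients of $(\sum_xy_x)^NG$ are positive for large $N$. The device of first adding squares of relations is taken from \citet{Sc02}.

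\begin{proof}[Proof of Prop.~\ref{prop:H}]
(i) Let $f$ on $\X^n$ be uniformly favourable, and let $A:=\{f\neq0\}$ and $\ell(y):=\sum_{x\in A}f(x)y_x$. Then $\ell>0$ on $Y_A$. By Lemma~\ref{lem:toric} and compactness, finitely many relations $q_i$ have no common zero on $\{y\in\Delta_A:\ell(y)\leq0\}$. So $\ell+L\sum_iq_i^2>0$ on $\Delta_A$ for large $L$. Make this polynomial homogeneous by multiplying its summands by powers of $\sum_xy_x$, and apply P\'olya's theorem. The substitution $y_x=\theta^{T(x)}$ removes the $q_i$ and leaves $s_A^N\M(f)\succ0$ for some $N\geq1$. Since $s_A^N$ is the likelihood of $A^N\subseteq\X^{nN}$, we get $\M(f)\in\mathcal H$.

Conversely, let $s_Ep\succ0$. Write $p=\M(f)$ with $f$ permutation invariant on some $\X^n$. Then $p=\sum_\alpha a_\alpha\theta^\alpha$ is homogeneous of degree $n$, and $\M(|f|)=\sum_\alpha|a_\alpha|\theta^\alpha$. After replacing $E$ by $E\times\X^N$, we may assume that the homogeneous polynomial $b:=s_Ep$ has non-negative coefficients. Let $c$ be the smallest positive one.

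The Newton polytope of a product is the sum of those of its factors. So if $\theta^\alpha$ occurs in $p$ and $\theta^\beta$ occurs in $s_E$, then $\alpha+\beta$ is a convex combination of the exponents $\gamma$ that occur in $b$. In the interior of $\Sigma$, this gives $\theta^{\alpha+\beta}\leq\max_\gamma\theta^\gamma\leq b(\theta)/c$. Summing, we find $s_E\M(|f|)\leq Ks_Ep$ for some constant $K>0$. Divide by $s_E$ and use continuity to see that $f$ is uniformly favourable.

(ii) Necessity follows from (i), \eqref{eq:favourable} and~\eqref{eq:sandwich}. For sufficiency, assume that $\mathcal H\subseteq D$ and fix $n$. For non-empty $A\subseteq\X^n$, define $\pi_A\in\Delta_A$ by $\pi_A(x):=P_D(\I_{\{x\}}|A)$. Then
\begin{equation}\label{eq:bayes}
\pi_{A'}(x)=\pi_{A'}(A)\pi_A(x)\quad\text{for }x\in A\subseteq A'.
\end{equation}
Indeed, by~\eqref{eq:cut} and~\eqref{eq:sandwich}, $\pi_{A'}(x)-t\pi_{A'}(A)$ is non-negative for $t<\pi_A(x)$ and non-positive for $t>\pi_A(x)$.

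We have $\pi_A\in\conv(Y_A)$. Otherwise, separation gives an $f$ with $\sum_{x\in A}f(x)y_x>0$ on the compact set $Y_A$ and $P_D(f|A)<0$. Then $\I_Af$ is uniformly favourable, so $\M(\I_Af)\in D$, contradicting~\eqref{eq:sandwich}.

Let $\mathcal N$ be the positive hull of the mass functions $x\mapsto\theta^{T(x)}$ on $\X^n$, with $\theta$ in the interior of $\Sigma$. We have just shown that each $\pi_A$ is a limit of restrictions to $A$ of elements of $\mathcal N$. It remains to approximate all $\pi_A$ simultaneously. We work layer by layer, as is usual for conditional probability systems \citep{My86}.

Let $A_1:=\X^n$ and $A_{i+1}:=\{x\in A_i:\pi_{A_i}(x)=0\}$, and let $A_m$ be the last non-empty set in this strictly decreasing sequence. Fix $\eta>0$. We prove by downward induction on $i$ that some $\nu\in\mathcal N$ has
\[
\|\nu(\cdot|A_j)-\pi_{A_j}\|_1<\eta\quad\text{for }i\leq j\leq m.
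\]
The case $i=m$ is done. Let $\nu$ work for $i+1$, and take $\nu_k\in\mathcal N$ converging to $\pi_{A_i}$ on $A_i$. The function $\nu+L\pi_{A_i}$ on $A_i$ coincides with $\nu$ on $A_{i+1}$, and its normalisation tends to $\pi_{A_i}$ as $L\to\infty$. So for a large fixed $L$ it satisfies the strict inequalities for all $j\geq i$. Then so does $\nu+L\nu_k\in\mathcal N$ for large $k$.

For any non-empty $A\subseteq\X^n$, the largest $i$ with $A\subseteq A_i$ has $\pi_{A_i}(A)>0$. By~\eqref{eq:bayes}, $\nu(\cdot|A)$ therefore tends to $\pi_A$ as $\eta\to0$. After normalising $\nu$, we obtain a prior $\mu_n$, finitely supported in the interior of $\Sigma$, whose conditionals on all non-empty $A\subseteq\X^n$ are within $1/n$ of $\pi_A$. Any given $f$ and $A$ are defined on $\X^n$ for all large $n$, and the error in $P_D(f|A)$ is then at most $\max|f|/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:past}]
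By Prop.~\ref{prop:H}(i), statement (ii) says that $C(\{0,p\})=\{p\}$ for all $p\in\mathcal H$.

Assume (i) and let $s_Ep\succ0$. Write $C=C'\rfloor E$. Axiom C$_2$ for $C'$ gives $C(\{0,p\})=\{p\}$.

Assume (ii) and fix $E$. On the subspace $\U:=s_E\pol$, define $C_\U(s_EO):=s_EC(O)$. Multiplication by $s_E$ is a linear bijection onto $\U$, so only C$_2$ needs checking. If $s_Ep\prec s_Eq$, then $q-p\in\mathcal H$, so $C(\{p,q\})=\{q\}$. Thus $C_\U$ is coherent. Theorem~\ref{thm:extension} extends it to a coherent $C'$ on $\pol$, and $C'\rfloor E=C$.

Under (ii), every selection includes $\mathcal H$, so (iii) follows from Prop.~\ref{prop:H}(ii). A selection $D$ exists by Theorem~\ref{thm:selection}. Any $f\in O$ with $\M(\I_Af)=\max_D\M(\I_AO)$ belongs to $C(O|A)$, and it maximises $P_D(\cdot|A)$ by~\eqref{eq:sandwich}.

Finally, assume (iii), with $C$ maximal or strongly coherent. In both cases $C=C_\D$ for a family $\D$ of additive cones. Every additive order that includes some $D'\in\D$ is a selection, and therefore includes $\mathcal H$. By Lemma~\ref{lem:zorn}, $\mathcal H\subseteq D'$ for all $D'\in\D$. This gives (ii).
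\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conditional}]
Suppose that $\mathcal P$ exists. For uniformly favourable $f$ and $A:=\{f\neq0\}$, property (b) and~\eqref{eq:favourable} give $0\notin C(\{0,f\}|A)=C(\{0,f\})$. So $C$ has a past by Theorem~\ref{thm:past}.

Conversely, let $C$ have a past, and let $\mathcal P:=\{P_D:D\in\Sel(C)\}$. This is a non-empty set of limits of priors, and (a) follows from~\eqref{eq:sandwich}. For (b), let $f\in C(O|A)$ and $u_g:=\M(\I_A(g-f))$ for $g\in O$. Write $C=C_\D$ with $\D$ as in~\eqref{eq:mixing}. Some $D'\in\D$ contains no $u_g$, and therefore misses $\posi\{u_g:g\in O\}$. It follows that no finite sum of elements of
\[
D'\cup\{\delta\M(\I_A)-u_g:g\in O,\ \delta>0\}
\]
is zero. By Lemma~\ref{lem:zorn}, some additive order $D$ includes this set. It is a selection because it includes $D'$. By~\eqref{eq:sandwich}, $P_D(g-f|A)\leq\delta$ for all $g\in O$ and $\delta>0$, so $f$ maximises $P_D(\cdot|A)$.
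\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:sharp}]
Let $|\X|=2$ and $p\in\mathcal H$. Then $p$ is positive in the interior of $\Sigma$. In homogeneous form it factors as $\theta_1^a\theta_2^bq$, with $q$ positive on all of $\Sigma$. P\'olya's theorem gives $p\succ0$. So statement (ii) of Theorem~\ref{thm:past} follows from C$_2$.

Let $|\X|\geq3$, take $h$ and $D_h$ from Example~\ref{ex:three}, and let $g:=\theta_1-\theta_2$. Let $\U$ be the space of polynomials that are $O((1-\theta_3)^2)$ on $\Sigma$, so that $h\in\U$ and $g\notin\U$. Define a directed graph on $\pol$ as follows. From $v\in\U$ there is an arrow to $v+d$ for every $d$ in $(D_h\cap\U)\cup\V_{\succ0}\cup\{tg:t\neq0\}$. From $v\notin\U$ there is an arrow to $v+p$ for every $p\in\mathcal H$.

The set $\mathcal H$ is a convex cone, because $s_{E\times E'}=s_Es_{E'}$. It includes $\V_{\succ0}$, and its elements are non-zero and non-negative on $\Sigma$. So there is no cycle outside $\U$. There is none inside $\U$ either, since the increments there lie in $D_h$. A path that leaves $\U$ and returns would give $b+p\in\U$ with $0\prec b\notin\U$, or $tg+p\in\U$ with $t\neq0$, for some $p\in\mathcal H$. The first is impossible because $0\leq b\leq b+p$ on $\Sigma$. The second would make $p$ negative somewhere near the vertex $\theta_3=1$. Hence the graph is acyclic, and some total order $\lhd$ on $\pol$ increases along all arrows.

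Let $C(O)$ consist of those $u\in O$ for which $\lambda u+v$ is the $\lhd$-largest element of $\lambda O+v$ for some $\lambda>0$ and $v\in\pol$. This is a union of choice functions of total orders that extend $\prec$, and it satisfies C$_4$a and C$_4$b by construction. So $C$ is coherent. Since $h\lhd0$, we have $0\in C(\{0,h\})$, so $C$ has no past.

On the other hand, for every $p\in\mathcal H$, the arrows show that $0$ is rejected from $\{0,g,p\}$ and from $\{0,-g,p\}$. A selection omits $g$ or $-g$, so it contains $p$. Statement (iii) now follows from Prop.~\ref{prop:H}(ii).
\end{proof}

\end{document}
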